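# The Computational Price of Irrelevant Features in Linear Bellman Complete MDPs with Deterministic Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Bellman complete MDPs with deterministic transitions and stochastic rewards can be learned in polynomial time. We ask whether this survives when only an unknown subset of $s$ of the $d$ given features is Bellman complete. Unless $\mathsf{NP}=\mathsf{RP}$, it does not: every polynomial-time learner needs $(dH)^{\Omega(\log(1/\varepsilon))}$ episodes to find an $\varepsilon$-optimal policy over horizon $H$. This holds with six actions and known transitions, on instances where $\widetilde O(d^2/\varepsilon^2)$ episodes suffice statistically. When the subset may change from layer to layer, we give an algorithm with running time polynomial in $\binom ds$, $d$, $H$ and $1/\varepsilon$. Under randomized Gap-ETH, a polynomial dependence on $\binom ds$ is necessary.

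## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on features that are chosen before learning begins. A designer who does not know which features matter will usually supply too many. In linear regression this is cheap, since the extra coefficients can be zero. We determine what it costs under Bellman completeness.

**Linear Bellman completeness.** A feature map is Bellman complete if Bellman backups map its span into itself. For deterministic transitions, Wu et al. (2024) gave an efficient algorithm that uses an optimization oracle over state-action pairs. Mhammedi, Rakhlin and Okolo (2026) need only maximization over actions, and assume no bound on $Q$-function parameters. Fan (2026) handles stochastic transitions under such a bound. All three require that *every* combination of the given features have a linear backup, a property that one extra feature can destroy.

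**The challenge of irrelevant features.** One might hope that only the analyses break, because extra features are harmless in three neighboring settings:

- *Linear MDPs.* Appending features to a linear MDP (Jin et al., 2020) leaves a linear MDP.
- *Noiseless rewards.* Appending features keeps $Q^\star$ linear. This suffices for efficient learning when transitions and rewards are both deterministic (Wen and Van Roy, 2017).
- *Unlimited computation.* With deterministic transitions, a fixed start and constantly many actions, a linear $Q^\star$ of bounded norm gives polynomial sample complexity (Weisz et al., 2022).

This leads to the following question.

> *Can an MDP with deterministic transitions and stochastic rewards be learned in polynomial time when an unknown subset of the given features is Bellman complete?*

**Our setting and contributions.** We keep the assumptions of Mhammedi et al. (2026), but impose them only on unknown sets $S_1,\dots,S_H$ of $s$ coordinates, one per layer.

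1. The answer is no unless $\mathsf{NP}=\mathsf{RP}$, even with six actions, known transitions and the same set at every layer (Theorem 4.1). The learner need not identify the set and may output any policy.
2. Time polynomial in $\binom ds$, $d$, $H$ and $1/\varepsilon$ suffices, although there are $\binom ds^H$ possible sequences of sets (Theorem 5.1). So the guarantee of Mhammedi et al. extends to any constant number of irrelevant features per layer.
3. Under randomized Gap-ETH, the dependence on $\binom ds$ is optimal up to the constant in the exponent (Theorem 4.2).

The closest earlier lower bounds are those of Kane et al. (2022, 2023), which promise only that the optimal value functions are linear. Our instances satisfy a much stronger promise: the whole span of a subset of the coordinates is closed under backups. The main new ingredient is a set of constant-size gadgets that achieve this closure for a subset that the reduction does not know.

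We leave open the case of two to five actions, and whether the exponent $\log(1/\varepsilon)$ in Theorem 4.1 can be increased.

**Organization.** Section 2 fixes the model and Section 3 describes the obstacles to a reduction. Section 4 gives the construction and the lower bounds, and Section 5 gives the algorithm. Related work and all proofs are in the appendix.

## 2 Preliminaries

An episode starts at a random state $x_1$. At layer $h\in[H]$ the learner plays $a_h$, receives a reward in $[0,1]$ with mean $r_h(x_h,a_h)$, and moves to $x_{h+1}=f_h(x_h,a_h)$. Value functions $V^\pi_h$ and $V_h^\star$ are defined as usual. The features $\phi_h(x,a)\in\mathbb R^d$ are known and have Euclidean norm at most one. For $T\subseteq[d]$, let $\mathbb R^T$ be the space of vectors supported on $T$, and let $\phi_T$ be the projection of $\phi$ onto it.

**Assumption 2.1 (A complete subset).** There are unknown sets $S_1,\dots,S_H\subseteq[d]$ of size $s$ such that:

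1. *Completeness.* For all $h<H$ and $\theta\in\mathbb R^{S_{h+1}}$, some $\theta'\in\mathbb R^{S_h}$ satisfies
$$\langle\theta',\phi_h(x,a)\rangle=\max_{a'}\langle\theta,\phi_{h+1}(f_h(x,a),a')\rangle\quad\text{for all }(x,a).$$
2. *Reward linearity.* $r_h=\langle w_h,\phi_h\rangle$ for some $w_h\in\mathbb R^{S_h}$ with $\|w_h\|\le\sqrt d$.

Coordinates outside $S_h$ are *irrelevant*. Setting them to zero gives the model of Mhammedi et al. (2026).

**Goal.** Given $s$ and $\varepsilon$, a learner must output a policy $\widehat\pi$ with $\mathbb E[V_1^\star(x_1)-V_1^{\widehat\pi}(x_1)]\le\varepsilon$, with probability at least $2/3$. Its running time includes the time to execute $\widehat\pi$ once.

**Action argmax oracle.** Our algorithm allows any action set. It uses an oracle for $\arg\max_a\langle\theta,\phi_h(x,a)\rangle$ at visited states, and we count oracle calls and exact arithmetic operations.

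**Tree instances.** Our lower bounds are for randomized Turing machines and use only the following instances. There are six actions, a state is the sequence of actions played so far, and the learner receives a polynomial-time program for the features. The only reward is one Bernoulli variable at layer $H$. Such an instance is a $d$-dimensional linear bandit over the leaves, so $\widetilde O(d^2/\varepsilon^2)$ episodes suffice when computation is free (Abbasi-Yadkori et al., 2011).

**Additional notation.** We write $t^+=\max(t,0)$, $t^-=\max(-t,0)$ and $\operatorname{osc}(q)=\max q-\min q$.

## 3 Reduction Framework and Challenges

**Conflict systems.** A *conflict system* has $n\ge3$ variables over an alphabet $\Sigma=\{0,1\}^\ell$ of size $m$. It lists forbidden pairs $\{z_j=c,\ z_{j'}=c'\}$ with $j\ne j'$. A *solution* is a full assignment containing no forbidden pair. We assume that conflicts ignore the first bit of each symbol, called its *tag*. This can be arranged by doubling the alphabet.

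We reduce from the following task, for a parameter $\gamma\le1/8$: given a system that has a solution, find a conflict-free assignment to more than $\gamma n$ variables.

**The simulation paradigm.** Following Kane et al. (2022), we want an MDP in which every good path solves the task. On all other paths, the reward should depend so weakly on the solution that the reduction can imitate it. Under Assumption 2.1 this raises three questions.

1. How can the reduction list the relevant features without knowing a solution?
2. How can *all* their combinations have linear backups?
3. How can the reward hide the solution on every unsuccessful path?

**Tables of candidate features.** For the first question, each relevant feature depends on at most two symbols of a solution $z$. We list one version of the feature for each possible value of those symbols. The other versions are the irrelevant features.

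**Closure through convex hulls.** A backup depends only on the convex hull of the next state's action features. We arrange that, on the relevant coordinates, this hull is a point, segment, rectangle or trapezoid whose vertices move affinely. Actions that guess $z$ correctly attain the vertices, and wrong guesses stay within the hull. Further actions that add a large cost supply the far side of each shape.

**The hiding challenge.** Any explicit combination of relevant features can be optimized exactly in polynomial time (Lemma F.1). The imitated reward must therefore lie very close to the relevant span without belonging to it. Moreover, the actions added for closure must not let the learner preserve information about $z$. Our gadgets shrink this information by a factor $8\gamma$ per round on every unsuccessful path, while the range of costs grows by a factor of at most $24$. The lower bounds come from the difference between these two rates.

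## 4 A Hard Instance

Fix a conflict system and a number of rounds $R$. There are $n$ *single blocks* $i$ with domain $\Sigma$, and $n(n-1)$ *pair blocks* $(i,j)$, $i\ne j$, with domain $\Sigma^2$. Every state $x$ carries a table $q^x_\beta$ on the domain of each block $\beta$. Each block also has a *cap* $U_\beta$, which depends only on the layer.

For an assignment $z$, let $z_\beta$ denote $z_i$ or $(z_i,z_j)$, and put
$$q[z]=(q_\beta(z_\beta))_\beta,\qquad \operatorname{cost}_z(q)=\sum_\beta q_\beta(z_\beta).$$

To *fill* $\beta$ is to replace $q_\beta$ by the constant $U_\beta$. To *flatten* $\beta$ is to replace it by the constant $\max q_\beta$. A pair table is *sharp* if
$$q_{ij}(y)=M-\sigma\,\mathbb I\{y=(b,c)\},\qquad 0\le\sigma\le M. \tag{1}$$
It is *live* if also $\sigma>0$. In that case its *guess* is $z_j=c$.

> **Construction 1.** Initially $q_1(y)$ is the tag of $y$ and $U_1=1$. All other tables and caps are zero. Each of the $R$ rounds has phases $i=1,\dots,n$, and phase $i$ consists of the following steps. Each step is one layer, and options are repeated to make six actions.
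>
> 1. **Spread** (one step, one option). For all $j\ne i$, set $q_{ij}(y,y')=q_i(y)/(n-1)$ and $U_{ij}=U_i/(n-1)$. Then set $q_i$ and $U_i$ to zero.
> 2. **Sharpen** (one step for each $j\neq i$ and $t\in[2\ell]$, three options). Either fill $(i,j)$, or choose a bit and raise $q_{ij}(y)$ to $\max q_{ij}$ for every $y$ whose $t$-th bit differs from it.
> 3. **Prune** (one step for each pair $j<j'$ in $[n]\setminus\{i\}$, five options). Three options fill $(i,j)$, $(i,j')$ or both. If both tables are live and their guesses conflict, the other two options flatten $(i,j)$ and $(i,j')$, respectively. Otherwise those two options do nothing.
> 4. **Split** (one step for each $j\ne i$, six options). Write $q_{ij}$ as in (1). Let $U=U_{ij}$ and $e_b(y)=\sigma\,\mathbb I\{y\ne b\}$. Add one of the following pairs of functions to $(q_i,q_j)$:
> $$(M,0),\quad(0,M),\quad(M-\sigma+e_b,\ e_c),\quad(e_b,\ M-\sigma+e_c),\quad(2U,0),\quad(0,2U).$$
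> Then add $2U$ to both $U_i$ and $U_j$, and set $q_{ij}$ and $U_{ij}$ to zero.

The horizon is $H=O(R(n^3+n^2\ell))$. A path *wins* if, in some phase, more than $\gamma n$ tables are live after the Prune steps. Define
$$W=24^R,\qquad \eta=(8\gamma)^R.$$

**Lemma 4.1 (Growth and decay).** *The following hold on every path.*

1. *Pair tables are sharp at all Prune and Split steps. After the Prune steps of a phase, the guesses of the live tables are conflict-free.*
2. *At all times, $0\le q_\beta\le U_\beta$ and $\sum_\beta U_\beta\le W$.*
3. *If the path does not win, its final tables satisfy $\sum_\beta\operatorname{osc}(q_\beta)\le\eta$.*

**Lemma 4.2 (Closure).** *Let $z$ be a solution. For each layer and each vector $\theta$ indexed by blocks, there is an affine function $g$ such that every state $x$ of that layer satisfies*
$$\max_a\langle\theta,q^{xa}[z]\rangle=g(q^x[z]).$$
*Moreover, $\min_a\operatorname{cost}_z(q^{xa})=\operatorname{cost}_z(q^x)$.*

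**The MDP.** Let $B=n^2$ be the number of blocks. List all table entries as one vector, padding each single table with zeros to length $m^2$, and set
$$\phi_h(x,a)=\frac1{\sqrt2}\Big(1,\ \frac{q^{xa}}{mW}\Big),\qquad d=1+Bm^2,\qquad s=1+B.$$
Let $z$ be a solution in which $z_1$ has tag $0$. The tree instance $\mathcal M_z$ has final mean reward
$$r_H(x,a)=\tfrac12\big(1-\operatorname{cost}_z(q^{xa})/W\big). \tag{2}$$
Only the reward depends on $z$.

During phase $i$, every pair table other than those of the blocks $(i,j)$ is zero. Omitting these zero tables gives a *compact version* of $\mathcal M_z$, with $B=2n-1$ and $s=2n$.

**Lemma 4.3 (Validity).** *Both versions of $\mathcal M_z$ satisfy Assumption 2.1, and in the first the sets $S_h$ are all equal. The optimal value is $1/2$. If $\eta\le1/2$, every path that does not win has value at most $1/2-1/(4W)$.*

**Lemma 4.4 (Simulation).** *Fix either version and let $\varepsilon\le1/(8W)$. Suppose a learner succeeds on every $\mathcal M_z$ in time $\mathsf T$ using at most $K\ge1$ episodes, where $K\eta\le1/20$. If the system has a solution, then a conflict-free assignment to more than $\gamma n$ variables can be found with probability at least $1/4$ in time $\operatorname{poly}(\mathsf T,d,H)$.*

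Applying Lemma 4.4 to two families of conflict systems gives our lower bounds. The proofs are in Appendix D, and Gap-ETH is stated in Appendix G.

**Theorem 4.1 (Efficient learners need many episodes).** *Assume $\mathsf{NP}\ne\mathsf{RP}$. There is a universal $c_0>0$ such that, for every fixed $\varepsilon\le1/192$, no learner both runs in time $\operatorname{poly}(d,H)$ and uses at most*
$$(dH)^{c_0\ln(1/\varepsilon)}$$
*episodes for all large $d$. This holds even on tree instances that satisfy Assumption 2.1 with $S_1=\dots=S_H$. In particular, no learner runs in time $F(\varepsilon)\cdot\operatorname{poly}(d,H)$, for any function $F$.*

**Theorem 4.2 (Dependence on the number of subsets).** *Assume randomized Gap-ETH. For every $C\ge1$ there are $\kappa>0$ and $s_0$ such that no learner runs in time*
$$\binom ds^{\kappa}\,(dH/\varepsilon)^C$$
*on tree instances that satisfy Assumption 2.1. This remains true if $s$ is fixed to any even number at least $s_0$. It also remains true on instances with $2s\le d\le s_0s$.*

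The last case rules out time $2^{o(k)}\operatorname{poly}(d,H,1/\varepsilon)$ with $k=d-s$ irrelevant features per layer.

## 5 A Matching Algorithm

We return to unknown transitions, random initial states and rewards at every layer. Let $D=\binom ds$. Trying every sequence of sets would cost $D^H$. Instead, we keep one value function per layer and candidate set, and run experiments that either expose an error or certify this choice.

**The Plan subroutine.** Given a layer $h$ and a vector $v$, the subroutine $\mathrm{Plan}(h,v)$ chooses the first $h$ actions of an episode. It reports a *miss* in at most $dH$ episodes. If $v\in\mathbb R^{S_h}$, then in every other episode it exactly maximizes $\langle v,\phi_h(x_h,a_h)\rangle$ from the given initial state (Lemma F.1).

**Stored data.** The algorithm maintains three objects.

- For each $h$, it keeps a set of reward samples, with $\Lambda_h=I+\sum\phi\phi^\top$ and ridge estimate $\bar w_h$.
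- For each $h<H$ and each $s$-set $T$, it keeps a list of transitions whose vectors $\phi_T$ are linearly independent. Their span is $E_{h,T}$.
- It keeps a graph on the nodes $(h,T)$, which initially has all edges $(h,T)\to(h+1,T')$.

**Candidate values.** Appendix E fixes a radius $\rho$, a threshold $\tau$ and a count $n_{\rm test}$. Let $\widehat w_{h,T}$ be the point of $\mathbb R^T$ nearest to $\bar w_h$ in the norm $\|\cdot\|_{\Lambda_h}$. A node is *admissible* if this distance is at most $\rho$ and either $h=H$ or it has an edge to an admissible node. An edge is *active* if both its ends are admissible.

We define $\theta_{h,T}\in\mathbb R^T$ at admissible nodes, backward from $\theta_{H,T}=\widehat w_{H,T}$. Write $V_{h,T}(x)=\max_a\langle\theta_{h,T},\phi_h(x,a)\rangle$. For an active edge $e:(h,T)\to(h+1,T')$, choose $b_e\in\mathbb R^T$ so that
$$\langle b_e,\phi_h(x,a)\rangle=V_{h+1,T'}(x') \tag{3}$$
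on the transitions $(x,a,x')$ stored for $(h,T)$. This is possible by linear independence. Put $\theta_e=\widehat w_{h,T}+b_e$.

Each admissible node with $h<H$ picks an arbitrary active outgoing edge $e$ as its *default* and sets $\theta_{h,T}=\theta_e$. The policy $\pi_{h,T}$ is greedy for the parameters along the default path from $(h,T)$.

> **Algorithm 1.** Compute the candidate values and run the following experiments, each with a fresh copy of Plan.
>
> - **(a)** For each admissible $(1,T)$, play $\pi_{1,T}$.
> - **(b)** For each admissible $(h,T)$, each sign and each $v$, play $\mathrm{Plan}(h,\pm v)$ and then a fixed action. Here $v$ ranges over a $\Lambda_h$-orthonormal basis of $\mathbb R^T$ and, if $h<H$, a basis of $\mathbb R^T\cap E_{h,T}^\perp$.
> - **(c)** For each active $e:(h,T)\to(h+1,T')$, play $\mathrm{Plan}(h,\theta_e-\theta_{h,T})$ and then $\pi_{h+1,T'}$.
>
> After each episode, check the following rules in order, at every layer $h$ with observed feature $\phi$. Apply the first that holds and restart with the updated data.
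>
> 1. If $\|\phi\|_{\Lambda_h^{-1}}>\tau$, store the reward sample.
> 2. If $h<H$ and $\phi_T\notin E_{h,T}$ for some $T$, store the transition for $(h,T)$.
> 3. If the transition violates (3) for an active edge, delete that edge.
>
> An experiment ends after $n_{\rm test}$ consecutive episodes without a miss. When all have ended, estimate the values of the policies in (a) from fresh episodes and return the best.

Experiment (c) prevents errors from compounding. A default edge may lead to a wrong set. Still, if the experiment finds no inconsistency, the default value is nearly as large as the value through the true edge, at every state-action pair reachable from most initial states.

**Theorem 5.1 (End-to-end guarantee).** *Under Assumption 2.1, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $\operatorname{poly}\big(\binom ds,d,H,1/\varepsilon,\log(1/\delta)\big)$ episodes, argmax calls and arithmetic operations.*

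# Appendix

# Part I. Additional Related Work

## A Related Works

**Known complete features.** Zanette et al. (2020) proved polynomial sample complexity under linear Bellman completeness. Efficient algorithms followed for constantly many actions (Golowich and Moitra, 2024), for deterministic transitions (Wu et al., 2024; Mhammedi et al., 2026), and for bounded coefficients (Fan, 2026). These results take the complete feature map as given.

**Linear optimal values.** Weisz et al. (2021) introduced the idea of shrinking the reward signal until noise hides it. Weisz et al. (2022) implemented it with few actions through rounds of guesses. Kane et al. (2022) obtained NP-hardness by imitating the reward, and Kane et al. (2023) obtained exponential time bounds. We borrow the rounds of guesses and the simulation argument.

The exponential bounds of Kane et al. (2023) hold at constant accuracy, whereas Theorem 4.2 uses small $\varepsilon$. Those works do not promise a complete subset of coordinates, so their bounds do not apply under Assumption 2.1.

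**Unknown features.** Chen et al. (2022) showed that learning is statistically hard when a complete feature map is only known to belong to a general class. Our candidates are subsets of a short list, and our instances are statistically easy. In sparse linear MDPs, Golowich et al. (2024) obtain polynomial time with sample complexity polylogarithmic in $d$. Theorem 4.1 shows that under completeness an efficient learner cannot achieve even $\operatorname{poly}(d,H,1/\varepsilon)$ samples.

**Gap problems.** Conflict systems are the graphs of Feige et al. (1996). The random grouping of clauses in Appendix D follows Chalermsook et al. (2017).

# Part II. Proofs

## B Guarantee of Construction 1

**Proof of Lemma 4.1.** *Item 1.* Consider the set of entries of $q_{ij}$ that lie strictly below its maximum. The $t$-th Sharpen step either empties this set or restricts it to strings with a common $t$-th bit. After $2\ell$ steps at most one entry remains. All tables are nonnegative, so (1) holds.

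Prune steps only make tables constant. They therefore preserve sharpness, and they neither revive a table nor change a guess. If two live tables have conflicting guesses, all five options at their Prune step make at least one of them constant.

*Item 2.* Spread, Sharpen and Prune respect the caps. Each function added in a Split takes values in $[0,2U]$, so Split respects them too.

The total cap never decreases. If phase $i$ begins with $U_i=u_i$, it ends with $U_i=2u_i$ and adds $2u_i/(n-1)$ to every other single cap. The total thus grows by $3u_i$.

Fix a round with starting caps $U_i^0$ of total $W_0$, and let $P_i=u_1+\dots+u_i$. Then
$$P_i=\Big(1+\frac2{n-1}\Big)P_{i-1}+U^0_i,$$
so $P_n\le e^2W_0$. The round ends with total cap at most $(1+3e^2)W_0\le24W_0$. The initial total is one.

*Item 3.* Let $\omega_i$ be the oscillation of $q_i$ when phase $i$ begins. Spread gives each pair table oscillation $\omega_i/(n-1)$, and Sharpen and Prune cannot increase it. A Split adds functions of total oscillation at most $2\sigma$. At most $\gamma n$ tables are live, so the functions added during the phase have total oscillation at most
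$$\frac{2\gamma n\,\omega_i}{n-1}\le4\gamma\omega_i.$$

Let $O$ be the total oscillation at the start of a round. Let $G$ be the sum of the oscillations of all functions added by Splits during the round. Oscillation is subadditive, so $\sum_i\omega_i\le O+G$. Hence $G\le4\gamma(O+G)$, which gives $G\le8\gamma O$ because $\gamma\le1/8$.

Every single table is reset during the round, and all pair tables end at zero. The round therefore ends with total oscillation at most $G$. Initially the total is one, so after $R$ rounds it is at most $\eta$. ∎

**Proof of Lemma 4.2.** Write $p=q^x[z]$. Blocks that a step leaves unchanged contribute the linear terms $\theta_\beta p_\beta$. We compute the remaining contribution.

*Spread.* The new vector is a fixed linear image of $p$ with the same sum.

*Sharpen on $\beta$.* Every option leaves the entry at $z_\beta$ in $[p_\beta,U_\beta]$. Choosing the $t$-th bit of $z_\beta$ attains the left endpoint, and filling attains the right one. The contribution is $\theta_\beta^+U_\beta-\theta_\beta^-p_\beta$.

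*Prune on $\beta,\beta'$.* Every option gives a point of $[p_\beta,U_\beta]\times[p_{\beta'},U_{\beta'}]$. The filling options attain the three corners other than $(p_\beta,p_{\beta'})$. If there is no conflict, doing nothing attains the fourth.

If there is a conflict, the solution $z$ disagrees with at least one of the two guesses. The entry of that table selected by $z$ is already maximal, so flattening that table attains the fourth corner. In both cases the contribution is
$$\theta_\beta^+U_\beta-\theta_\beta^-p_\beta+\theta_{\beta'}^+U_{\beta'}-\theta_{\beta'}^-p_{\beta'}.$$

*Split on $\beta=(i,j)$.* Let $(u,v)$ be the added functions evaluated at $(z_i,z_j)$. We claim that the six points $(u,v)$ have convex hull
$$\{(u,v):\ u,v\ge0,\ p_\beta\le u+v\le2U\}. \tag{4}$$
All six points are nonnegative, and the last two options give $(2U,0)$ and $(0,2U)$. There are two cases for the others.

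- If $z_\beta=(b,c)$, then $p_\beta=M-\sigma$. The middle two options give $(p_\beta,0)$ and $(0,p_\beta)$. The first two have sum $M\in[p_\beta,2U]$.
- Otherwise $p_\beta=M$. The first two options give $(p_\beta,0)$ and $(0,p_\beta)$. The middle two have sum $M$ or $M+\sigma$, and both lie in $[p_\beta,2U]$.

This proves (4). With $\mu=\max(\theta_i,\theta_j)$, the three blocks contribute
$$\theta_ip_i+\theta_jp_j+2U\mu^+-\mu^-p_\beta.$$

Every expression is affine in $p$, with coefficients that depend only on $\theta$ and the layer. For $\theta=(-1,\dots,-1)$ the total is $-\sum_\beta p_\beta$ in all four cases, which proves the last claim. ∎

**Proof of Lemma 4.3.** By Lemma 4.1, $\|q\|^2\le m^2\sum_\beta U_\beta^2\le m^2W^2$. Hence $\|\phi_h\|\le1$. Costs lie in $[0,W]$, so (2) is a valid Bernoulli mean.

Let $S_h$ consist of the constant coordinate and the coordinate $(\beta,z_\beta)$ of each listed block. Linear functions of these features are exactly the affine functions of $q^{xa}[z]$, since unlisted blocks are zero. Lemma 4.2 therefore gives completeness. The vector $w_H$ has entry $1/\sqrt2$ at the constant coordinate and $-m/\sqrt2$ at the other $B$ coordinates of $S_H$. Thus $\|w_H\|^2=d/2$.

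The initial cost under $z$ is zero. By Lemma 4.2 some path keeps it zero, so the optimal value is $1/2$.

Let $z'$ be obtained from $z$ by flipping the tag of $z_1$. It is also a solution, and its initial cost is one. By Lemma 4.2, every path has final cost at least one under $z'$. On a path that does not win, Lemma 4.1 gives
$$\operatorname{cost}_z\ge\operatorname{cost}_{z'}-\eta\ge1/2.$$
Substituting into (2) finishes the proof. ∎

## C Guarantee of the Simulation

**Proof of Lemma 4.4.** The tables do not depend on $z$. Their entries are multiples of $(n-1)^{-nR}$ bounded by $W$, so they can be computed in polynomial time.

Run the learner, generating rewards from (2) with an arbitrary fixed assignment $\bar z$ in place of $z$. Then execute its output policy once. As soon as any path wins, stop and output the guesses of the winning phase. They are conflict-free by Lemma 4.1. Abort if the learner exceeds its time or episode bound.

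On the true instance $\mathcal M_z$, the output is $\varepsilon$-optimal with probability at least $2/3$. By Lemma 4.3, such a policy wins with probability at least $1-4W\varepsilon\ge1/2$. So some path wins with probability at least $1/3$.

On a path that does not win, the true and simulated reward means differ by at most $\eta$. The two runs can therefore be coupled to agree until the first win, except with probability $K\eta\le1/20$. Sampling the rewards with finite precision adds error at most $1/100$. The simulation succeeds with probability at least $1/3-1/20-1/100>1/4$. ∎

## D Proofs of the Lower Bounds

**Proof of Theorem 4.1.** Take a 3SAT formula of length $N$ and the verifier of Fact G.1. Create one variable per random string, adding unused random bits so that $n\ge N$. Its symbols are the accepting answers to the verifier's queries; if there are none, reject the formula. Repeat symbols to reach a common power of two, and add tags. Two symbols conflict if they disagree on a proof bit.

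Then $n,m\le\operatorname{poly}(N)$, and a satisfiable formula gives a system with a solution. Set $\gamma=1/N$. A conflict-free assignment to more than $\gamma n$ variables extends to a proof accepted with probability above $1/N$, so it certifies satisfiability.

Let $R=\lfloor\log_{24}(1/(8\varepsilon))\rfloor\ge1$. Then $\varepsilon\le1/(8W)$ and $\ln(1/\varepsilon)\le9R$. Use the first version of $\mathcal M_z$. For all large $N$ we have $\eta\le N^{-R/2}$ and $dH\le N^{C_1}$, where $C_1$ is universal. With $c_0=1/(36C_1)$, the episode bound gives
$$K\eta\le N^{9c_0C_1R}\,N^{-R/2}=N^{-R/4}\le1/20.$$
By Lemma 4.4, a polynomial-time learner with this episode bound would put 3SAT in $\mathsf{RP}$.

For the last claim, suppose a learner runs in time $F(\varepsilon)(dH)^C$. Fixing $\varepsilon\le1/192$ with $c_0\ln(1/\varepsilon)>C$ contradicts the first claim. ∎

**Proof of Theorem 4.2.** Let $\alpha$ and $\delta_0$ be as in Hypothesis G.2, and set $\gamma=24^{-C}/16$. Take a formula with $N$ clauses and an integer $3\le n\le N$.

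*The conflict system.* Form $n$ groups, each of $t=\lceil3N/(\alpha\gamma n)\rceil$ clauses sampled independently and uniformly. A fixed collection of at least $\gamma n$ groups misses a fixed set of at least $\alpha N$ clauses with probability at most $e^{-3N}$. There are at most $4^N$ such pairs. So, except with probability $2^{-N}$, every collection of at least $\gamma n$ groups misses fewer than $\alpha N$ clauses.

Each group becomes a variable. Its symbols are the assignments to its at most $3t$ Boolean variables that satisfy its clauses; if there are none, reject. With repetitions and tags, $m=2^{3t+1}$. Two symbols conflict if they disagree on a Boolean variable.

A satisfiable formula gives a system with a solution. Conversely, outside the exceptional event, a conflict-free assignment to more than $\gamma n$ groups yields an assignment violating fewer than $\alpha N$ clauses.

*Parameters.* Use the compact version, so that $s=2n$ and $2s\le d\le sm^2$. Then
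$$\binom ds\le(em^2)^{2n}\le2^{C_2N},\qquad C_2=\frac{36}{\alpha\gamma}+19.$$
If $n\ge18C/(\alpha\gamma\kappa)$, we also have $d^C\le2^{\kappa N}\operatorname{poly}(N)$.

Set $R=\lceil\kappa(C_2+2)N\rceil$ and $\varepsilon=1/(8W)$. Then $H\le\operatorname{poly}(N)$. The assumed running time, which also bounds the number of episodes, satisfies
$$\mathsf T\le2^{\kappa(C_2+1)N}\,24^{CR}\operatorname{poly}(N).$$
Since $\eta=2^{-R}24^{-CR}$, we get $\mathsf T\eta\le2^{-\kappa N}\operatorname{poly}(N)\le1/20$ for large $N$.

*Conclusion.* A constant number of applications of Lemma 4.4 solves the gap problem in time $2^{O(\kappa N)}\operatorname{poly}(N)$. The constant in the exponent depends only on $C$ and $\alpha$, so a small enough $\kappa$ contradicts Gap-ETH.

Taking $n$ to be a large constant gives the claim for fixed $s$. Taking $n=N$ makes $m$ constant and gives the claim for $d\le s_0s$. ∎

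## E Guarantee of Algorithm 1

**Choice of parameters.** Each stored reward sample multiplies $\det\Lambda_h$ by more than $1+\tau^2$, while $M$ samples give $\det\Lambda_h\le(1+M/d)^d$. So each layer stores at most $M_0=O(d\tau^{-2}\log(2/\tau))$ samples. Set
$$\rho=\sqrt d+\sqrt{2\log(3H/\delta)+d\log(1+M_0)},\qquad \xi=2\rho\tau.$$
Choose $\tau\le1$ so that $H(2H+\sqrt d+1)\xi\le\varepsilon/4$. Since $\rho$ depends only logarithmically on $\tau$, we can take $1/\tau$ polynomial.

The algorithm makes at most $P=1+H(M_0+dD+D^2)$ passes, counting one per restart. Each pass has at most $J=D+4dHD+HD^2$ experiments. Set
$$n_{\rm test}=\Big\lceil\frac{4HJ}{\varepsilon}\log\frac{3PJ(dH+1)}\delta\Big\rceil.$$

**Proof of Theorem 5.1.** An experiment makes at most $dH+1$ attempts, each of at most $n_{\rm test}$ episodes. This gives the complexity bound.

*Step 1: The true path survives.* Whether a reward is stored does not depend on the rewards of its episode. By Fact G.3, with probability at least $1-\delta/3$ we have $\|\bar w_h-w_h\|_{\Lambda_h}\le\rho$ for all $h$ at all times. Assume this event. Every admissible node then satisfies $\|\widehat w_{h,T}-w_h\|_{\Lambda_h}\le2\rho$.

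Consider a true edge $(h,S_h)\to(h+1,S_{h+1})$. By completeness, the right side of (3) is a linear function of $\phi_{S_h}$. So (3) holds whenever $\phi_{S_h}\in E_{h,S_h}$. Rule 2 precedes rule 3, so this edge is never deleted. All true nodes therefore remain admissible.

*Step 2: Most initial states are quiet.* Call an episode *quiet* if it has no miss and triggers no rule. During one attempt, whether an episode is quiet is a fixed function of $x_1$. By the choice of $n_{\rm test}$ and a union bound, with probability at least $1-\delta/3$ every successful attempt has non-quiet probability at most $\varepsilon/(4HJ)$.

Let $\mathcal X_0$ be the set of initial states that are quiet for the last attempt of every experiment in the final pass. Then $\mathbb P[x_1\in\mathcal X_0]\ge1-\varepsilon/(4H)$.

*Step 3: Values on a quiet episode.* Let $\phi_h$ be the features of a quiet episode, and let $G_h$ be the sum of its mean rewards from layer $h$ onward. At every admissible node, $|\langle\widehat w_{h,T}-w_h,\phi_h\rangle|\le\xi$. Equation (3) holds on the episode for every active edge. Also $V_{h,T}(x_h)\ge\langle\theta_{h,T},\phi_h\rangle$, with equality for a greedy action. Telescoping along default paths gives
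$$\langle\theta_{h,T},\phi_h\rangle\ge G_h-H\xi,\qquad \langle\theta_e,\phi_h\rangle\le G_h+H\xi. \tag{5}$$
The first inequality holds at every admissible node. The second holds for an active $e:(h,T)\to(h+1,T')$ whenever the episode follows $\pi_{h+1,T'}$ after layer $h$.

*Step 4: All reachable pairs.* Fix $x_1\in\mathcal X_0$. Let $(x,a)$ be any pair reachable from $x_1$ at layer $h$, with feature $\phi$ and successor $x'$. Put $T=S_h$. Plan is exact for vectors in $\mathbb R^T$, so the experiments have three consequences.

- For each vector $v$ of the $\Lambda_h$-orthonormal basis, both signs in (b) have maximum at most $\tau$. So $|\langle v,\phi\rangle|\le\tau$. Expanding $\widehat w_{h,T}-w_h$ in this basis gives $|\langle\widehat w_{h,T}-w_h,\phi\rangle|\le\sqrt d\,\xi$.
- If $h<H$, both signs of each basis vector of $\mathbb R^T\cap E_{h,T}^\perp$ have maximum zero. Thus $\phi_T\in E_{h,T}$, and (3) holds at $(x,a)$ for the true edge $e$.
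- If $h<H$, experiment (c) and (5) give $\langle\theta_e-\theta_{h,T},\phi\rangle\le2H\xi$.

Together, with the convention that values at layer $H+1$ are zero, these yield
$$\langle\theta_{h,S_h},\phi\rangle\ge r_h(x,a)+V_{h+1,S_{h+1}}(x')-(2H+\sqrt d)\xi.$$
Summing along an optimal path from $x_1$ gives
$$V_{1,S_1}(x_1)\ge V_1^\star(x_1)-H(2H+\sqrt d)\xi.$$

*Step 5: Conclusion.* Applying the telescoping of Step 3 to experiment (a) shows that $\pi_{1,S_1}$ has value at least $V_{1,S_1}(x_1)-H\xi$ from $x_1$. It therefore loses at most $\varepsilon/4$ on $\mathcal X_0$, and at most $\varepsilon/2$ in expectation.

By Hoeffding's inequality, polynomially many fresh episodes estimate all candidate values within $\varepsilon/4$, with probability at least $1-\delta/3$. The returned policy is then $\varepsilon$-optimal. ∎

# Part III. Auxiliary Results

## F Guarantee of Plan

This subroutine is a linear-algebraic form of the method of Wen and Van Roy (2017).

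For each layer $j<h$, $\mathrm{Plan}(h,v)$ stores linearly independent feature vectors with labels. Let $F_j$ be their span, and let $v_j$ interpolate the labels. Put $F_h=\mathbb R^d$ and $v_h=v$.

A state at layer $j$ is *settled* if all its action features lie in $F_j$. Calling the argmax oracle on both signs of a basis of $F_j^\perp$ either confirms this or finds an action whose feature lies outside $F_j$. Plan plays that action at an unsettled state, and is greedy for $v_j$ at a settled state.

An episode is a *miss* if it visits an unsettled state. In that case, let $j$ be the last such layer. Plan stores $\phi_j(x_j,a_j)$ with label $\max_a\langle v_{j+1},\phi_{j+1}(x_{j+1},a)\rangle$.

**Lemma F.1.** *There are at most $dH$ misses. If $v\in\mathbb R^{S_h}$, every other episode maximizes $\langle v,\phi_h(x_h,a_h)\rangle$ over all action sequences from its initial state.*

**Proof.** Each miss increases some $\dim F_j$, which gives the first claim.

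If $v\in\mathbb R^{S_h}$, completeness implies that the optimal $Q$-functions for this objective are linear. As long as all labels are correct, $v_j$ computes the optimal $Q$-values on $F_j$, and hence at every settled state. Each new label is computed at a settled state, so all labels are correct by induction. An episode without a miss therefore plays only optimal actions. ∎

## G Cited Results and Hypothesis

**Fact G.1** (Arora and Safra, 1998; Arora et al., 1998; with the error reduction of Impagliazzo and Zuckerman, 1989). *3SAT has a polynomial-time verifier that, on inputs of length $N$, uses $O(\log N)$ random bits and nonadaptively reads $O(\log N)$ proof bits. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $1/N$.*

**Hypothesis G.2** (Randomized Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017). *There are $\alpha,\delta_0>0$ such that no bounded-error algorithm running in time $O(2^{\delta_0N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\alpha N$ clauses.*

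**Fact G.3** (Abbasi-Yadkori et al., 2011, Theorem 2). *Consider ridge regression with regularizer one, adaptively chosen features of norm at most one, conditionally $1$-sub-Gaussian noise, and true parameter $w$. With probability at least $1-\delta$, simultaneously for all sample sizes $M$, the estimate $\bar w$ and regularized design matrix $\Lambda$ satisfy*
$$\|\bar w-w\|_\Lambda\le\|w\|+\sqrt{2\log(1/\delta)+d\log(1+M/d)}.$$
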